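\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{Strong approximation of the whole trajectory of the weighted bootstrap, with an application to sequential confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The weighted bootstrap uses one infinite sequence of weights, so it defines a trajectory indexed by the sample size. Take positive i.i.d.\ weights with mean one, variance one and an exponential moment, and any countable Donsker class. We prove that this trajectory can be coupled with the empirical process of an independent sample, with uniform distance tending to zero almost surely, if and only if the centred envelope is square integrable. In general no Kiefer process is that accurate. If, in addition, the modulus of equicontinuity decays at a logarithmic rate, the bootstrap consistently estimates the probability of ever crossing a boundary after a large time, uniformly over all boundaries. With more than two moments an iterated logarithm suffices, and that rate is sharp. Under either condition we obtain bootstrap confidence bands that are asymptotically valid under indefinite monitoring.
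\end{abstract}

\section{Introduction and Main Results}

Let $X_1,X_2,\ldots$ be independent with law $P$ on a standard Borel space. Let $P_n$ be the empirical measure of the first $n$ observations and $\alpha_n=\sqrt n(P_n-P)$. Throughout, $\alpha_n$ is indexed by a countable $P$-Donsker class $\F$. We write $\|\cdot\|$ for the supremum norm over $\F$, and $F=\sup_{f\in\F}|f-Pf|$ for the centred envelope.

Independently of the data, take i.i.d.\ copies $Z_1,Z_2,\ldots$ of a strictly positive variable $Z$ such that
\begin{enumerate}
\item[(A1)] $\E Z=1$ and ${\rm Var}\,Z=1$;
\item[(A2)] $\E e^{tZ}<\infty$ for some $t>0$.
\end{enumerate}
With $T_n=Z_1+\cdots+Z_n$, the weighted bootstrap process is
\begin{equation}\label{boot}
\alpha_n^*(f)=\sqrt n\sum_{i=1}^n\Big(\frac{Z_i}{T_n}-\frac1n\Big)f(X_i).
\end{equation}
This is one of the schemes of Mason and Newton (1992). Exponential weights give the Bayesian bootstrap. We denote probability given the whole data sequence by $\PP^*$.

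For one sample size at a time, the theory is well understood. Gin\'e and Zinn (1990) proved that Efron's bootstrap satisfies the central limit theorem for almost every data sequence exactly when the class is Donsker and $PF^2<\infty$. Pr{\ae}stgaard and Wellner (1993) extended the sufficiency to exchangeable weights. For real distribution functions, Horv\'ath, Kokoszka and Steinebach (2000) approximated weighted bootstrap processes by Brownian bridges and by a Kiefer process. Bouzebda and El-Dakkak (2009), whose note is our starting point, took up these approximations for (\ref{boot}) and proposed them as a basis for confidence bands.

The definition (\ref{boot}) has a feature that Efron's scheme lacks. The same $Z_i$ serve for every $n$, so there is a bootstrap version of the entire sequence $(\alpha_n)$. The law of this sequence is what matters when an estimate is inspected repeatedly as data arrive. We ask whether the bootstrap reproduces it.

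The sequential multiplier central limit theorem of Holmes, Kojadinovic and Quessy (2013) gives a positive answer for sample sizes within a bounded ratio of each other. For recent work on online bootstraps, see Nagler, Brock and Palm (2026). Unlimited horizons are usually treated by martingale inequalities (Howard and Ramdas, 2022; Hultberg, Zachariah and Ribeiro, 2026), or by Brownian approximation for suitable families of boundaries (Robbins and Siegmund, 1970; Waudby-Smith et al., 2024). Our first result shows that the Gin\'e--Zinn conditions govern the whole trajectory.

\begin{theorem}\label{T1}
Let {\rm (A1)} and {\rm (A2)} hold, and let $\F$ be a countable $P$-Donsker class. The following are equivalent.
\begin{enumerate}
\item[(i)] $PF^2<\infty$.
\item[(ii)] The sequences $(X_n)$ and $(Z_n)$ can be constructed together with an i.i.d.\ sequence $(X_n')$ of law $P$, independent of $(X_n)$, whose empirical processes $\alpha_n'$ satisfy
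\begin{equation}\label{main}
\|\alpha_n^*-\alpha_n'\|\longrightarrow0\quad\mbox{almost surely}.
\end{equation}
\end{enumerate}
Under {\rm (i)} the construction also gives a centred Gaussian sequence $(G_n)$, independent of $(X_n)$, such that $\sqrt n\,G_n$ has independent increments and $\|\alpha_n^*-G_n\|\to0$ almost surely.
\end{theorem}

\head{Remark 1.} Given the data, $(\alpha_n')$ has exactly the unconditional law of $(\alpha_n)$. Thus (\ref{main}) compares the bootstrap law of the trajectory with its true law.

Under (i), the invariance principle of Dudley and Philipp (1983) approximates $\alpha_n$ by a normalized Kiefer process with error $o(\sqrt{\log\log n})$. Major (1976) showed that this order cannot be improved, even for a single function. The bootstrap, with error $o(1)$, is therefore more accurate in general than any Kiefer process. The reason is that the increments of $\sqrt n\,G_n$ have truncated covariances that change with $n$, and the bootstrap tracks them. Such Gaussian approximations go back to Major (1979) on the line and Einmahl (1987) in $\R^d$.

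\medskip
Over an unlimited horizon, an $o(1)$ error in the path can still change a crossing probability by a fixed amount. We therefore also study
$$
\Delta_m=\sup_{(b_n)}\Big|\PP^*\big(\|\alpha_n^*\|\le b_n\mbox{ for all }n\ge m\big)-\PP\big(\|\alpha_n\|\le b_n\mbox{ for all }n\ge m\big)\Big|,
$$
where the supremum is over all sequences with values in $[0,\infty]$. It is measurable, since finitely many rational constraints suffice. Let $\F_\delta$ be the set of functions $f-g-P(f-g)$, with $f,g\in\F$, whose $L^2(P)$ norm is at most $\delta$. With independent random signs $\varepsilon_i$, put
$$
\omega(\delta)=\sup_{n\ge\delta^{-4}}\E\sup_{h\in\F_\delta}\Big|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ih(X_i)\one\{F(X_i)\le\delta^2\sqrt n\}\Big|.
$$
For every Donsker class $\omega(\delta)\to0$ as $\delta\to0$. We need one of two rates:
\begin{enumerate}
\item[(M1)] $PF^2<\infty$ and $\omega(\delta)=o\big((\log(1/\delta))^{-1/2}\big)$;
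\item[(M2)] $PF^p<\infty$ for some $p>2$ and $\omega(\delta)=o\big((\log\log(1/\delta))^{-1/2}\big)$.
\end{enumerate}
Up to a constant, $\omega(\delta)$ is at most the bracketing entropy integral up to $\delta$ (van der Vaart and Wellner, 1996, Lemma 3.4.2). The same holds for the uniform entropy integral (Chernozhukov, Chetverikov and Kato, 2014, Theorem 5.2). So (M1) holds whenever $PF^2<\infty$ and either entropy is $O(\delta^{-r})$ with $r<2$.

\begin{theorem}\label{T2}
Assume {\rm (A1)}, {\rm (A2)}, and {\rm (M1)} or {\rm (M2)}. Then $\Delta_m\to0$ almost surely as $m\to\infty$. If also $\inf_{f\in\F}{\rm Var}_Pf>0$, the same holds with the supremum extended to all events
$$\{a_n(f)\le\alpha_n(f)\le b_n(f)\mbox{ for all }n\ge m,\ f\in\F\},$$
with arbitrary, possibly infinite, $a_n(f)$ and $b_n(f)$.
\end{theorem}

\head{Remark 2.} For a real mean, Theorem \ref{T2} covers all one-sided and two-sided boundaries under finite positive variance alone. It becomes false if the bootstrap is replaced by the Gaussian random walk with the true variance. Indeed, that version would imply the classical Darling--Erd\H{o}s theorem, which requires $\E[X_1^2;|X_1|>t]=o(1/\log\log t)$ (Einmahl, 1989).

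\medskip
The Gin\'e--Zinn conditions alone do not suffice in Theorem \ref{T2}, and the rate in (M2) is sharp for every admissible weight law.

\begin{theorem}\label{T3}
For every strictly positive $Z$ satisfying {\rm (A1)} and {\rm (A2)}, there are a law $P$ and a countable, uniformly bounded $P$-Donsker class with $\omega(\delta)=O\big((\log\log(1/\delta))^{-1/2}\big)$ for which $\Delta_m$ does not tend to zero in probability.
\end{theorem}

All proofs are given in Section 3.

\section{An application to sequential confidence bands}

Theorem \ref{T2} concerns nonrandom boundaries. In practice the boundary is computed from the data being monitored, and at each time only the past is available. We give a retrospective band and an online one.

For the first, fix $\gamma\in(0,1)$, a horizon $N\ge m$ and positive numbers $q_m,\ldots,q_N$. Let $\hat c$ be the $(1-\gamma)$-quantile under $\PP^*$ of $\max_{m\le n\le N}\|\alpha_n^*\|/q_n$.

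For the second, divide time into the blocks $I_k=\{2^k,\ldots,2^{k+1}-1\}$ and allot an error $\gamma_k\in(0,1)$ to the $k$th block. Put
$$
M_k^*=\max_{n\in I_k}\|\alpha_n^*\|,\qquad \hat c_k=\inf\{x\ge0:\PP^*(M_{k-1}^*>x)\le\gamma_k\}.
$$
The value $\hat c_k$ is known before block $I_k$ begins. Both kinds of quantile are taken to be exact, without simulation error.

\begin{theorem}\label{T4}
Assume {\rm (A1)}, {\rm (A2)}, and {\rm (M1)} or {\rm (M2)}.
\begin{enumerate}
\item[(i)] As $m\to\infty$, uniformly over finite $N\ge m$ and over $(q_n)$,
$$\PP\big(\|P_n-P\|\le\hat c\,q_n/\sqrt n\mbox{ for }m\le n\le N\big)\longrightarrow1-\gamma.$$
\item[(ii)] As $K\to\infty$, uniformly over $(\gamma_k)$,
$$\PP\big(\|P_n-P\|\le\hat c_k/\sqrt n\mbox{ for all }k\ge K,\ n\in I_k\big)\ge1-\sum_{k\ge K}\gamma_k-o(1).$$
\end{enumerate}
\end{theorem}

\head{Remark 3.} The band in (ii) uses the bootstrap quantiles without inflation and keeps its guarantee at any random time from $2^K$ on. It may be conservative, since the errors of the blocks are added. Taking indicators of orthants gives bands for an arbitrary distribution function on $\R^d$, continuous or not.

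\section{Proofs}

We may assume that $Pf=0$ for all $f\in\F$ and that $F$ is not almost surely zero. Put $Y_i=(f(X_i))_{f\in\F}$ and $\xi_i=Z_i-1$. Let $B$ be the $P$-Brownian bridge, and let $N(\delta)$ be the least size of a $\delta$-net of $\F$ in $L^2(P)$. Define $k(n)$ by $n\in I_{k(n)}$. Positive constants $c,C$ may depend on $P$, $\F$ and the law of $Z$.

We use symmetrization, contraction and Gaussian isoperimetry as in Ledoux and Talagrand (1991), together with three further facts.

\head{(a)} For a Donsker class, $x^2P(F>x)\to0$, $\sup_n\E\|\alpha_n\|<\infty$, and $\E\|\alpha_n\|_{\F_{\delta_n}}\to0$ whenever $\delta_n\to0$. Moreover $\E\|\sum_{i\le n}\xi_iY_i\|\le C\sqrt n$ (van der Vaart and Wellner, 1996, Sections 2.3 and 2.9). Sudakov's theorem gives $\delta^2\log N(\delta)\to0$ (Ledoux and Talagrand, 1991, Corollary 3.19). By the finite-dimensional central limit theorem and Fatou's lemma, $\E\|B\|_{\F_\delta}\le\omega(\delta)$.

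\head{(b)} Let $S_j$ be the partial sums of independent centred processes $U_1,\ldots,U_n$ on a countable index set, and let $v=\sup_f{\rm Var}\,S_n(f)$. The Fuk--Nagaev inequality of Einmahl and Li (2008) gives
\begin{equation}\label{FN}
\PP\Big(\max_{j\le n}\|S_j\|>2\E\|S_n\|+x\Big)\le e^{-x^2/(3v)}+Cx^{-8}\sum_i\E\|U_i\|^8.
\end{equation}

\head{(c)} Let $S$ be a sum of independent centred vectors $U_i\in\R^d$ such that
$$\big|\E\langle U_i,s\rangle^2\langle U_i,u\rangle^{r-2}\big|\le\tfrac12r!\,(\tau|u|)^{r-2}\,\E\langle U_i,s\rangle^2\qquad(s,u\in\R^d,\ r\ge3).$$
By Theorem 1.1 of Zaitsev (1987) and Strassen's coupling theorem, for each $\lambda>0$ we can couple $S$ with a centred Gaussian vector $\Gamma$ of the same covariance so that
\begin{equation}\label{Za}
\PP(|S-\Gamma|>\lambda)\le Cd^{5/2}\exp\big(-c\lambda/(d^{5/2}\tau)\big).
\end{equation}

\head{Removing the normalization.} We have
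$$\sqrt n\,\alpha_n^*=\sum_{i\le n}\xi_iY_i+\Big(\frac n{T_n}-1\Big)\sum_{i\le n}Z_iY_i.$$
Kolmogorov's inequality gives $\max_{n\in I_k}|n/T_n-1|\le2^{-k/3}$ outside an event of probability $O(2^{-k/3})$. Doob's inequality and (a) give $\max_{n\in I_k}\|\sum_{i\le n}Z_iY_i\|\le2^{7k/12}$ outside an event of probability $O(2^{-k/12})$. Hence
\begin{equation}\label{norm}
\PP\Big(\max_{n\in I_k}\Big\|\alpha_n^*-n^{-1/2}\sum_{i\le n}\xi_iY_i\Big\|>2^{-k/4}\Big)=O(2^{-k/12}).
\end{equation}

\head{Proof of Theorem \ref{T1}, (ii) implies (i).} By (\ref{main}) and (\ref{norm}), taking differences of consecutive sums,
$$|\xi_n|F(X_n)-F(X_n')=o(\sqrt n)\quad\mbox{a.s.}$$
Suppose that $PF^2=\infty$, and choose $a>0$ with $\PP(|\xi_1|>2a)>0$. By the second Borel--Cantelli lemma, $F(X_n)>\sqrt n$ and $|\xi_n|>2a$ hold together infinitely often. So $F(X_n)>\sqrt n$ and $F(X_n')>a\sqrt n$ hold together infinitely often. By independence and (a), this last event has probability $O(n^{-2})$, a contradiction.\qed

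\head{Truncation.} From now on $PF^2<\infty$. Define
$$
\theta_k^4=P\min\big(2^{k/2}F,\,2^{-k/2}F^3\big),\qquad t_k=2^{k/2}\theta_k,\qquad \ell_k=\log(1/\theta_k).
$$
Summing two geometric series, and comparing consecutive terms, gives
\begin{equation}\label{theta}
\sum_k\theta_k^4\le7PF^2,\qquad 2^{-1/8}\le\theta_{k+1}/\theta_k\le2^{1/8}.
\end{equation}
Thus $\theta_k\ge c2^{-k/8}$ and $t_k\uparrow\infty$. No rate is available for $\theta_k\to0$. We shall therefore express our bounds in terms of $\theta_k$ and use only its summability.

Fix $k_0$ such that $\theta_k\le1/2$ and $t_k\ge1$ for $k\ge k_0$. Since $\min(y,y^3)\ge\theta_k^2y$ for $y>\theta_k$,
\begin{equation}\label{tail}
P[F;F>t_k]\le2^{-k/2}\theta_k^2,\qquad P(F>t_k)\le2^{-k}\theta_k.
\end{equation}

For $i\in I_k$ with $k\ge k_0$, let $\chi_i=\one\{F(X_i)\le t_k\}$. Put $X_i^\circ=X_i$ if $\chi_i=1$, and otherwise draw $X_i^\circ$ afresh from $P(\cdot\mid F\le t_k)$. Then $X_i^\circ$ is independent of $(\chi_i,(1-\chi_i)F(X_i))$. With $Y_i^\circ=(f(X_i^\circ))_f$, set
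$$V_i=Y_i^\circ-\E Y_i^\circ,\qquad V_i^*=\xi_i\chi_iY_i.$$
Let the $V_i^G$ be independent centred Gaussian processes with covariance $\Sigma_k(f,g)=P[fg;F\le t_k]$. For $i<2^{k_0}$, set all three summands equal to zero.

Let $A_n$, $A_n^*$, $G_n$ be $n^{-1/2}$ times the partial sums of $V_i$, $V_i^*$, $V_i^G$. The covariance of $B$ dominates $\Sigma_k$. Hence moments of seminorms of sums of the $V_i^G$ are at most those for independent copies of $B$. Finally, put
$$
J_k=2^{-k/2}\sum_{2^{k_0}\le i<2^{k+1}}(1-\chi_i)F(X_i),
$$
and define $J_k^*$ in the same way with $|\xi_i|F(X_i)$ in place of $F(X_i)$. The sequence $J$ is independent of $A$. Given the data, $J^*$ and $A^*$ are independent, because they involve different weights.

\begin{lemma}\label{L1}
Almost surely $\sum_k(J_k^4+J_k^{*4})<\infty$. Outside an event of probability $O(2^{-k/12})$,
$$\max_{n\in I_k}\|\alpha_n-A_n\|\le2J_k+\theta_k,\qquad\max_{n\in I_k}\|\alpha_n^*-A_n^*\|\le J_k^*+\theta_k.$$
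\end{lemma}

\noindent{\bf Proof.} By (\ref{tail}), the probability that $\chi_i=0$ for four indices in $I_k$ is at most $\theta_k^4$. So eventually each block has at most three such indices. Also $\sum_iF(X_i)^4/i^2<\infty$ a.s., because $\sum_iP\min(1,F^4/i^2)<\infty$. Hence the numbers $2^{-k/2}\sum_{i\in I_k}(1-\chi_i)F(X_i)$ have summable fourth powers. So does $J$, their convolution with a geometric sequence. The same argument applies to $J^*$.

For $i\in I_l$ with $l\ge k_0$, (\ref{tail}) gives $\|Y_i-V_i\|\le2(1-\chi_i)F(X_i)+2^{1-l/2}\theta_l^2$. By (\ref{theta}), the last terms contribute $O(\theta_k^2)$ to $\|\alpha_n-A_n\|$. By Markov's inequality, the indices $i<2^{k_0}$ contribute at most $2^{-k/4}$ to either process, outside an event of probability $O(2^{-k/4})$. Now use (\ref{norm}) and $2^{-k/4}=o(\theta_k)$.\qed

\medskip
Let $\delta_k\to0$, with $\delta_k\ge\theta_k^{1/20}$ for large $k$. In block $I_k$ we use a time grid starting at $2^k$ with spacing $\lceil\delta_k^22^k\rceil$, and a minimal $\delta_k$-net of $\F$. For $n\in I_k$, let $\bar n$ be the last grid point not exceeding $n$, and let $\bar f$ be a net point within $\delta_k$ of $f$.

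\begin{lemma}\label{L2}
Put $r_k=C_0\big(\omega(\delta_k)+\delta_k\sqrt{\ell_k}\big)$ with $C_0$ large enough. Outside an event of probability $O(\theta_k^4)$, for all $n\in I_k$ and $f\in\F$,
$$|A_n(f)-A_{\bar n}(\bar f)|\le r_k,\qquad\Big|\sum_{i=2^k}^nV_i(f)-\sum_{i=2^k}^{\bar n}V_i(\bar f)\Big|\le2^{k/2}r_k.$$
The same holds for $(A^*,V^*)$ and for $(G,V^G)$.
\end{lemma}

\noindent{\bf Proof.} Drop the subscript $k$ from $\delta,\theta,\ell$. For $\mathcal H=\F$ or $\F_\delta$, let
$$R(j)=\E\sup_{h\in\mathcal H}\Big|\sum_{i\le j}\varepsilon_ih(X_i)\one\{F(X_i)\le t_k\}\Big|.$$
By (a) and contraction, $R(j)\le C\sqrt j$. For $\mathcal H=\F_\delta$ we also have $R(j)\le\omega(\delta)\sqrt j$ when $j\ge j_0=t_k^2\delta^{-4}$. In that case $R(j)\le\omega(\delta)\sqrt j+C(j_0j)^{1/4}$ for every $j$.

Consider sums over any $q$ indices below $2^{k+1}$. The variable $\chi_i$ is independent of $Y_i^\circ$ and has mean at least $1/2$. Symmetrization, Jensen's inequality and contraction therefore give $\E\|\sum V_i\|_{\mathcal H}\le4R(q)$. Writing $|\xi_i|=\int_0^\infty\one\{|\xi_i|>s\}ds$ gives, in the same way,
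$$\E\Big\|\sum V_i^*\Big\|_{\mathcal H}\le2\int_0^\infty\E R\big(\#\{i:|\xi_i|>s\}\big)ds.$$
Apply Jensen's inequality to the concave bounds on $R$, and use (A2) and $\theta^{1/2}/\delta\le\delta$. For the Gaussian summands use (a). In all three cases the expected norm of the sum is at most $C\sqrt q$ over $\F$, and at most $C2^{k/2}(\omega(\delta)+\delta)$ over $\F_\delta$.

Each summand has variance at most $2Ph^2$ at $h$, and its norm has eighth moment at most $Ct_k^6$. Apply (\ref{FN}) with $x=C\delta\sqrt{2^k\ell}$, first over $\F_\delta$ to all indices below $2^{k+1}$, and then over $\F$ to each grid cell. Each exceptional probability is at most $\theta^5+C\theta^6\delta^{-8}=O(\theta^5)$, and there are $O(\theta^{-1/10})$ cells. This proves the second inequality, and its analogue for sums starting at $1$.

A last use of (\ref{FN}) bounds the norms of all partial sums by $C\sqrt{2^k\ell}$, outside an event of probability $O(\theta^5)$. Since $|n^{-1/2}-\bar n^{-1/2}|\le C\delta^22^{-k/2}$, the first inequality follows.\qed

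\begin{lemma}\label{L3}
Let $C_i$ and $C_i^G$ be the covariances of $V_i$ and $V_i^G$, and let $C_i^*$ be that of $V_i^*$ under $\PP^*$. Almost surely, for large $k$,
$$\max_{n<2^{k+1}}\sup_{f,g\in\F}\Big|\sum_{i\le n}(C_i^*-C_i^G)(f,g)\Big|\le2^k\theta_k^{1/2},$$
and the same holds with $C_i$ in place of $C_i^*$.
\end{lemma}

\noindent{\bf Proof.} The variable $C_i^*(f,g)=\chi_if(X_i)g(X_i)$ has mean $C_i^G(f,g)$. Write $4fg=(f+g)^2-(f-g)^2$. Symmetrization and the contraction inequality for Lipschitz functions bound the expected supremum of the full sum by $Ct_k2^{k/2}=C\theta_k2^k$. In (\ref{FN}) we have $v\le C\theta_k^24^k$, and the eighth moments add up to at most $C2^kt_k^{14}$. The exceptional probability is thus at most $e^{-c/\theta_k}+C\theta_k^{10}$, which is summable.

For the last claim, $|C_i-C_i^G|\le Ct_l^{-2}$ when $i\in I_l$. The sum is then at most $C\sum_{l\le k}\theta_l^{-2}=O(2^{k/4})$.\qed

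\head{Proof of Theorem \ref{T1}, (i) implies (ii).} As in Berthet and Mason (2006), we apply Zaitsev's theorem on a net. By Sudakov's theorem we can choose $\delta_k\ge1/\ell_k$ with
$$\delta_k\sqrt{\ell_k}\to0,\qquad\log N(\delta_k)=o(\ell_k).$$
Then $r_k\to0$. Let $D_k$ be the vector of the sums $2^{-k/2}\sum_{i=2^k}^nV_i(f)$, with $n$ in the grid and $f$ in the net. Define $D_k^*$ and $D_k^G$ likewise. Their common dimension is $d=\theta_k^{-o(1)}$.

Given the data, the summands of $D_k^*$ are the $\xi_i$ times fixed vectors of length at most $\sqrt d\,\theta_k$. By (A2), fact (c) applies with $\tau=C\sqrt d\,\theta_k$. For $\lambda=\theta_k^{1/8}$ the bound (\ref{Za}) is $O(\theta_k^4)$.

By Lemma \ref{L3}, the covariance matrices of $D_k^*$ and $D_k^G$ eventually differ by at most $2d\theta_k^{1/2}$ in operator norm. Their square roots then differ by at most $(2d)^{1/2}\theta_k^{1/4}$. Apply both square roots to one standard normal vector. This couples the two Gaussian laws within $\lambda$, outside an event of probability $O(\theta_k^4)$. So, for almost all data and large $k$, we can couple $D_k^*$ and $D_k^G$ within $2\lambda$ outside an event of probability $O(\theta_k^4)$.

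To make the choice measurable in the data, take an optimal coupling for the continuous cost $\min\{1,(|u-v|/\lambda-2)_+\}$ (Villani, 2009, Corollary 5.22). This replaces $2\lambda$ by $3\lambda$. The same argument, without conditioning, couples $D_k$ with $D_k^G$.

Now start from independent sequences $(X_i)$ and $(V_i^G)$. Independently for each $k\ge k_0$, draw $D_k^*$ from its coupling, given the data and $D_k^G$. Then draw $(Z_i)_{i\in I_k}$ from its conditional law given the data and $D_k^*$. In the same way, using only $D_k^G$, draw a copy $D_k'$ of $D_k$, and then $(X_i',X_i'^\circ)_{i\in I_k}$. Draw the finitely many remaining variables independently.

The $D_k^G$ are independent of each other and of the data. Hence $(Z_i)$ and $(X_i')$ each have the required law, and each is independent of $(X_i)$. By Lemma \ref{L2} and the Borel--Cantelli lemma, the three kinds of partial sums within $I_k$ eventually differ by at most $2^{k/2}(2r_k+6\theta_k^{1/8})=o(2^{k/2})$. Summing over blocks gives $\|A_n^*-G_n\|\to0$ and $\|A_n'-G_n\|\to0$ a.s., where $A'$ is built from $(X_i')$. Lemma \ref{L1} completes the proof.\qed

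\medskip
Theorem \ref{T2} needs finer nets, for which (\ref{Za}) is too weak. We use instead the interpolation of Chernozhukov, Chetverikov and Kato (2013), in a form that is free of the dimension and controls relative errors. For $y\in\R^d$ and independent standard exponential variables $E_j$, put
$$\Psi(y)=\PP(y_j>\log E_j\mbox{ for some }j)=1-e^{-\Lambda},\qquad\Lambda=\sum_je^{y_j}.$$

\begin{lemma}\label{L4}
Let $v_1,\ldots,v_n$ be independent centred vectors in $\R^d$ with $\E e^{2|v_i|_\infty}\le2$, and let $\Gamma$ be a centred Gaussian vector. Suppose that the covariance matrices of $\sum v_i$ and $\Gamma$ differ by at most $\rho$ in each entry, and that $\sum_i\E|v_{ij}|^3e^{2|v_i|_\infty}\le\rho$ for each $j$. Then, with an absolute constant $C$,
$$e^{-C\rho}\le\frac{\E\Psi(y+\sum v_i)}{\E\Psi(y+\Gamma)}\le e^{C\rho}\qquad(y\in\R^d).$$
\end{lemma}

\noindent{\bf Proof.} Let $w_j(y)=e^{y_j}(1-e^{-\Lambda})/\Lambda$. Then $\sum_jw_j=\Psi$ and $w_j(y+v)\le e^{2|v|_\infty}w_j(y)$. Differentiation, H\"older's inequality and $\Lambda+3\Lambda^2+\Lambda^3\le6(e^\Lambda-1)$ give
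$$\sum_{j,l}|\partial_j\partial_l\Psi|\le2\Psi,\qquad|D^3\Psi[u,v,v]|\le6\sum_jw_j(|u_j|^3+|v_j|^3).$$

Take $\Gamma$ independent of the $v_i$, and let $\tilde v_i$ be independent copies. Put $R_t=y+\sqrt t\sum v_i+\sqrt{1-t}\,\Gamma$ and $R_t^i=R_t-\sqrt t\,v_i$. By Gaussian integration by parts, $\frac d{dt}\E\Psi(R_t)$ differs by at most $\rho\E\Psi(R_t)$ from
$$\frac12\sum_i\Big(t^{-1/2}\E D\Psi(R_t)[v_i]-\E D^2\Psi(R_t)[\tilde v_i,\tilde v_i]\Big).$$
Expand at $R_t^i$ and use $\E v_i=0$. Each of the two terms in parentheses differs from $\E D^2\Psi(R_t^i)[v_i,v_i]$ by at most
$$C\sum_j\E w_j(R_t^i)\;\E|v_{ij}|^3e^{2|v_i|_\infty}.$$
By independence, $\E w_j(R_t)\ge\E w_j(R_t^i)\,\E e^{-2|v_i|_\infty}\ge\frac12\E w_j(R_t^i)$. Summing first over $i$ and then over $j$ gives $|\frac d{dt}\E\Psi(R_t)|\le C\rho\E\Psi(R_t)$. Integrate over $[0,1]$.\qed

\medskip
Call a nonnegative sequence $e=(e_k)$ \emph{negligible} if $\sum_k\exp(-a/e_k^2)<\infty$ for every $a>0$. Sums and multiples of negligible sequences are negligible, and so is any sequence with a summable power.

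Index thresholds $b_n(g)\in(-\infty,\infty]$ by $g=\pm f$ with $f\in\F$, and write $b+e$ for $b_n(g)+e_{k(n)}$. Call $b$ \emph{admissible} if it does not depend on $g$. When $\inf_fPf^2>0$, call every $b$ admissible. For a process $U$ put
$$Q_U(b)=\PP\big(U_n(g)\le b_n(g)\mbox{ for all }n\ge m\mbox{ and all }g\big),$$
using $\PP^*$ when $U$ is a bootstrap process.

\begin{lemma}\label{L5}
For each $\eta>0$ there are $a>0$ and $m_0$ with the following property. If $m\ge m_0$ and $\sum_{k\ge k(m)}\exp(-a/e_k^2)\le1/2$, then $Q_G(b+e)-Q_G(b)\le\eta$ for every admissible $b$.
\end{lemma}

\noindent{\bf Proof.} We start from an argument of Nazarov (2003). For a finite centred Gaussian vector $\Gamma$ with standard deviations $\sigma_j>0$, and for $h_j\ge0$,
\begin{equation}\label{Naz}
\PP(\Gamma\le b+h)-\PP(\Gamma\le b)\le\max_j\frac{h_j\big(\sigma_j+(b_j+h_j)_+\big)}{\sigma_j^2}.
\end{equation}
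To prove this we may assume unit variances and, by continuity, a nonsingular correlation matrix $(r_{lj})$. Let $Q(b)=\PP(\Gamma\le b)$. The events
$$\{\Gamma_j>b_j,\ \Gamma_l-b_l\le r_{lj}(\Gamma_j-b_j)\mbox{ for all }l\ne j\}$$
are disjoint, since on the $j$th event the largest coordinate of $\Gamma-b$ is the $j$th alone. That event has probability $\partial_jQ(b)(1-\Phi(b_j))/\varphi(b_j)$, where $\Phi$ and $\varphi$ are the normal distribution function and density. Hence $\sum_j\partial_jQ(b)/(1+(b_j)_+)\le1$. Integrating from $b$ to $b+h$ proves (\ref{Naz}). It extends to countable families by a monotone limit.

First keep only the functions with $Pf^2\ge s^2$, for a fixed $s>0$. We have ${\rm Var}\,G_n(f)\le Pf^2$, with convergence to $Pf^2$ uniformly in $f$. So for large $m$ the variances lie in $[s^2/2,C]$. The hypothesis gives $e_k\le2\sqrt a$.

Fix $\rho>0$ and discard the constraints with $b_n(g)>\rho/e_{k(n)}$. The variable $M_k^G=\max_{n\in I_k}\|G_n\|$ has bounded mean, by L\'evy's inequality. For small $a$, Gaussian concentration bounds the probability that some discarded constraint fails by
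$$\sum_{k\ge k(m)}\PP(M_k^G>\rho/e_k)\le\sum_{k\ge k(m)}e^{-c\rho^2/e_k^2}\le2^{-c\rho^2/a}.$$
For the remaining constraints, (\ref{Naz}) gives the bound $C(\rho+\sqrt a)/s^2$. Choosing $\rho$ and then $a$ small makes the total at most $\eta/2$. This settles the case $\inf_fPf^2>0$.

Now let $b$ not depend on $g$. We may assume $Q_G(b+e)\ge\eta$. Let $u_k$ be the minimum of $b_n+e_k$ over $n\in I_k$ with $n\ge m$, attained at $n_k$. Fix $f_0$ with $Pf_0^2>0$. Given the summands with index below $2^{k-1}$, the variable $G_{n_k}(f_0)$ is normal with variance at least $c$. Conditioning successively along even $k$, and then along odd $k$, gives
$$\eta^2\le\prod_{k\ge k(m)}\big(2\Phi(Cu_k)-1\big).$$
So $u_k\ge\underline u>0$ and $\sum_ke^{-Cu_k^2}\le C_\eta$, where $\underline u$ and $C_\eta$ do not depend on $b$ or $m$. For small $a$ we have $b_n\ge u_k/2$ on the $k$th block.

The maximum of $|G_n(f)|$ over $n\in I_k$ and $Pf^2<s^2$ has mean at most $C(\omega(2s)+s)$. This is below $\underline u/4$ for small $s$. The probability that one of these coordinates violates its constraint is then at most $\sum_k\exp(-u_k^2/(32s^2))$. By the two bounds on the $u_k$, this is at most $\eta/2$ for a small $s=s(\eta)$. Apply the preceding argument with this $s$.\qed

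\head{Proof of Theorem \ref{T2}.} Take $\delta_k=\theta_k^{1/20}$ and $\beta_k=\theta_k^{-1/5}$. Under (M1), $\omega(\delta_k)^2=o(1/\ell_k)$. Under (M2), $\theta_k$ decays geometrically, so $\omega(\delta_k)^2=o(1/\log k)$. In both cases (\ref{theta}) shows that $(r_k)$ is negligible.

For $k\ge k(m)$, consider the coordinates $j=(n,\pm f)$ with $n$ in the grid and $f$ in the net of block $k$. There are at most $\exp(C\theta_k^{-1/10})$ of them. Attach to each the noise $\zeta_j=\beta_k^{-1}\log E_j$. Since $\PP(|\log E_j|>x)\le2e^{-x}$,
\begin{equation}\label{noise}
\PP\big(|\zeta_j|>\delta_k\mbox{ for some $j$ in block }k\big)=O(\theta_k^4).
\end{equation}

Conditionally on the data, apply Lemma \ref{L4} to all blocks at once, with
$$v_{ij}=\beta_kn^{-1/2}V_i^*(g)\one\{i\le n\},\qquad\Gamma_j=\beta_kG_n(g),\qquad j=(n,g),\ n\in I_k.$$
We check its hypotheses for large $m$. First, $|v_i|_\infty\le|\xi_i|\sup_{k\ge k(m)}\theta_k^{4/5}$, so (A2) gives the exponential bound. Second, the third-moment sum is at most
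$$C\beta_k^3\theta_k\,n^{-1}\sum_{i\le n}F(X_i)^2=O(\theta_k^{2/5}).$$
Third, by Lemma \ref{L3} and (\ref{theta}), the covariance error for coordinates in blocks $k\le l$ is at most
$$\beta_k\beta_l2^{(k-l)/2}\theta_k^{1/2}\le\theta_k^{1/10}.$$
Thus $\rho\to0$ as $m\to\infty$. The same bounds hold, up to constants, for the $V_i$. Use finitely many coordinates and pass to the limit. For $U=A$ and $U=A^*$ we obtain, uniformly in the thresholds $c_j$,
\begin{equation}\label{smooth}
\PP(U_j\le c_j+\zeta_j\mbox{ for all }j)-\PP(G_j\le c_j+\zeta_j\mbox{ for all }j)\longrightarrow0.
\end{equation}
Here and below, statements about $A^*$ refer to $\PP^*$ and hold for almost all data.

By the Borel--Cantelli lemma and Fubini's theorem, the bounds of Lemma \ref{L2} and (\ref{noise}) hold for all $k\ge k(m)$ with probability tending to one, also under $\PP^*$. Given $b$, take
$$c_j=r_k+\delta_k+\inf\{b_n(g):n\ge m,\ (\bar n,\bar g)=j\}.$$
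When those bounds hold, $U\le b$ implies the first event in (\ref{smooth}), and the second event implies $G\le b+2r+2\delta$. The roles of $U$ and $G$ can be exchanged. Therefore
$$Q_G(b-2r-2\delta)-o(1)\le Q_U(b)\le Q_G(b+2r+2\delta)+o(1)$$
uniformly in $b$. Lemma \ref{L5} now gives
\begin{equation}\label{core}
\sup_{b\ {\rm admissible}}|Q_U(b)-Q_G(b)|\longrightarrow0.
\end{equation}

It remains to restore the large observations. By Lemma \ref{L1} and the independence of $J$ and $A$,
$$\E\,Q_A(b-2J-\theta)-o(1)\le Q_\alpha(b)\le\E\,Q_A(b+2J+\theta)+o(1).$$
The sequence $2J+\theta$ is almost surely negligible. It therefore meets the condition of Lemma \ref{L5} with probability tending to one, and (\ref{core}) follows for $U=\alpha$. The conditional independence of $J^*$ and $A^*$ gives it for $U=\alpha^*$ in the same way. Both assertions of the theorem follow.\qed

\head{Proof of Theorem \ref{T3}.} The example uses the $L_{2,1}$ norm of the weights, whose role in multiplier theorems is described in Ledoux and Talagrand (1991, Chapter 10). Let $h(s)=\PP(|\xi_1|>s)^{1/2}$ and $\kappa=\int_0^\infty h$. Since $sh(s)\le\int_0^sh$, we have
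$$1=\int_0^\infty2sh(s)^2ds\le\kappa^2.$$
Equality would force $|\xi_1|$ to have a single nonzero value, necessarily at least $1$. This is impossible, because $\xi_1$ is centred and $\xi_1>-1$. Write $\kappa=1+3a$ with $a>0$.

Let $P$ be the law of independent uniform coordinates $x_0,x_1,\ldots$ in $[0,1]$, and let $\mathcal G_0=\{\pm{\rm sign}(x_0-1/2)\}$. For $w\ge1$ we choose large integers $K=K_w$ inductively, and put
$$N=N_w=2^{K^2},\qquad\lambda=\lambda_w=(\log K)^{-1/2}.$$
We require $\lambda_1\le1/2$ and $\lambda_{w+1}\le\lambda_w/N_w$. Cut $[0,1]$ into $N^{16}$ equal cells. Let $\mathcal G_w$ consist of $0$ and all functions
$$\lambda\sum_{j=1}^N\pm(\sqrt j-\sqrt{j-1})\one\{x_w\in C_j\},$$
with arbitrary signs and distinct cells $C_j$. Let $\F$ be the set of finite sums $\sum_wg_w$ with $g_w\in\mathcal G_w$. It is countable and bounded by $2$. By symmetry, the norms of $\alpha_n$ and $\alpha_n^*$ over $\F$ are the sums of their norms over the $\mathcal G_w$.

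If the $w$th coordinates of $X_1,\ldots,X_n$ lie in distinct cells, then for real $c_i$
\begin{equation}\label{lor}
\max_{g\in\mathcal G_w}\Big|\sum_{i\le n}c_ig(X_i)\Big|\le\lambda\int_0^\infty\#\{i\le n:|c_i|>s\}^{1/2}ds,
\end{equation}
with equality when $n\le N$. For $n\le N^4$, two coordinates share a cell with probability at most $N^{-8}$. Also $|Pg|\le\lambda N^{-15}$. So $\E\|\alpha_n\|_{\mathcal G_w}\le C\lambda$ for these $n$.

For $n>N^4$ the same bound follows from Bernstein's maximal inequality, since $|g|\le\lambda$, $Pg^2\le\lambda^2N^{-15}$ and $\log|\mathcal G_w|\le CN\log N$. Here the constants are absolute. As the $\mathcal G_w$ are finite and $\sum\lambda_w<\infty$, the class $\F$ is Donsker.

Distinct members of $\mathcal G_w$ differ by at least $c\lambda N^{-3/2}$ on some cell, and agree on at least half the space. Their difference thus has standard deviation greater than $N^{-11}$. The components are independent, so for small $\delta$
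$$\omega(\delta)\le C\sum_{w:\,N_w^{-11}\le\delta}\lambda_w\le C\big(\log\log(1/\delta)\big)^{-1/2}.$$

Fix the finite class $\mathcal H=\mathcal G_0+\cdots+\mathcal G_{w-1}$ and let $K\to\infty$. Consider the times $n_j=2^{jK}$, $1\le j\le K$. The classes after $\mathcal G_w$ contribute at most $4\lambda/\sqrt N$ to either norm at these times, however they are chosen. Apply (\ref{lor}) with $c_i=1$, and then with $c_i=nZ_i/T_n-1$. The strong law and Fatou's lemma give, uniformly in $j$,
\begin{equation}\label{gap}
\|\alpha_{n_j}\|=\|\alpha_{n_j}\|_{\mathcal H}+\lambda+o_\PP(\lambda),\qquad
\|\alpha_{n_j}^*\|\ge\|\alpha_{n_j}^*\|_{\mathcal H}+\kappa\lambda-o_\PP(\lambda).
\end{equation}

On $\mathcal H$, the observations up to time $n_{j-1}$ contribute $O(2^{-K/2})$ in mean to $\alpha_{n_j}$. By (\ref{Za}) we can therefore couple the $\alpha_{n_j}$ with independent bridges $B_j$ so that $\max_j\|\alpha_{n_j}-B_j\|_{\mathcal H}=o_\PP(\lambda)$. Choose $x$ with $\PP(\|B\|_{\mathcal H}>x)=1/K$. All standard deviations are at most $2$, so Gaussian isoperimetry gives, for large $K$,
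$$\PP(\|B\|_{\mathcal H}>x+a\lambda)\le1-\Phi\big(\Phi^{-1}(1-1/K)+a\lambda/2\big)\le e^{-a/2}/K.$$

Take $b_n=x+(1+2a)\lambda$ at the times $n_j$, and $b_n=\infty$ otherwise. By (\ref{gap}), $\|\alpha_n\|$ stays below $b$ with probability at least $\exp(-e^{-a/2})-o(1)$. The unconditional probability that $\|\alpha_n^*\|$ does so is at most
$$\PP\big(\max_j\|\alpha_{n_j}^*\|_{\mathcal H}\le x-a\lambda/2\big)+o(1)\le e^{-1}+o(1),$$
by Theorem \ref{T2} for the finite class $\mathcal H$. Choosing each $K_w$ large enough keeps $\E\Delta_m$ bounded away from zero along $m=2^{K_w}$.\qed

\head{Proof of Theorem \ref{T4}.} (i) Let $H$ be the distribution function of $\max_{m\le n\le N}\|\alpha_n\|/q_n$. Apply (\ref{core}) for $U=\alpha$, and Lemma \ref{L5} with small positive $e_k$ on the finitely many blocks involved. This shows that the largest jump of $H$ tends to zero, uniformly in $N$ and $(q_n)$. When $\Delta_m\le\eta$, the value $\hat c$ lies between the $(1-\gamma-\eta)$- and $(1-\gamma+\eta)$-quantiles of $H$. The coverage is therefore within $\eta+o(1)$ of $1-\gamma$, for every small $\eta>0$.

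(ii) We may assume $\sum_{k\ge K}\gamma_k\le1$. Keep the notation of the proof of Theorem \ref{T2}. By (\ref{tail}), $|\Sigma_l-\Sigma_{l-1}|\le t_l^2P(F>t_{l-1})\le C\theta_l^3$. With (\ref{theta}) this gives
$$\sum_{i\le n}C_i^G=n\Sigma_k+O(2^k\theta_k^3)\qquad(n<2^{k+1}),$$
uniformly over $\F\times\F$. By Lemma \ref{L3}, the processes $(A^*_{\lfloor n/2\rfloor})_{n\in I_k}$ and $(G_n)_{n\in I_k}$ thus both have covariance $\sqrt{n/n'}\,\Sigma_k+O(\theta_k^{1/2})$ at times $n\le n'$.

Apply Lemma \ref{L4} to these two processes, multiplied by $\beta_k$, on the coordinates of block $k$ alone. As before, $\rho=O(\theta_k^{1/10})$. Write $\bar H_k(x)=\PP(M_k^G>x)$. Using (\ref{noise}), and Lemma \ref{L2} for $G$, we get almost surely, for large $k$ and all $x$,
$$\bar H_k(x+r_k+2\delta_k)\le(1+o(1))\,\PP^*\Big(\max_{n\in I_{k-1}}\|A_n^*\|>x\Big)+C\theta_k^4.$$

By Markov's inequality, $\PP^*(J_{k-1}^*>J_{k-1}^{1/2})\le J_{k-1}^{1/2}\to0$, and this event is conditionally independent of $A^*$. Markov's inequality and the Borel--Cantelli lemma also show that the exceptional event of Lemma \ref{L1} for block $k-1$ eventually has $\PP^*$-probability at most $k^{-2}$.

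Fix $\eta\in(0,1)$ and put $e_k=r_k+2\delta_k+\theta_{k-1}$. It follows that there is a nonrandom summable sequence $(\pi_k)$ such that almost surely, for large $k$ and all $x$,
$$\bar H_k\big(x+e_k+J_{k-1}^{1/2}\big)\le(1+\eta)\PP^*(M_{k-1}^*>x)+\pi_k.$$
Let $c_k=\inf\{x\ge0:\bar H_k(x)\le(1+\eta)\gamma_k+\pi_k\}$, which is nonrandom. Taking $x=\hat c_k$ gives $\hat c_k\ge c_k-e_k-J_{k-1}^{1/2}$, from an index that does not depend on $(\gamma_k)$.

By Lemma \ref{L1}, the probability that the band fails in some block $k\ge K$ is therefore at most
$$\PP\Big(\max_{n\in I_k}\|A_n\|>c_k-\tilde e_k\mbox{ for some }k\ge K\Big)+o(1),$$
where $\tilde e_k=e_k+J_{k-1}^{1/2}+2J_k+\theta_k$. This sequence is almost surely negligible and is independent of $A$. Condition on it, and apply (\ref{core}) and Lemma \ref{L5}. Uniformly in $(\gamma_k)$, the failure probability is at most
$$\sum_{k\ge K}\bar H_k(c_k)+o(1)\le\sum_{k\ge K}\gamma_k+\eta+o(1).$$
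Since $\eta$ is arbitrary, the proof is complete.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. arXiv:math/0612701.

Bouzebda, S. and El-Dakkak, O. (2009). Approximations for general bootstrap of empirical processes with an application to kernel-type density estimation. arXiv:0903.4954.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

Dudley, R. M. and Philipp, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. \emph{Z. Wahrsch. Verw. Gebiete} 62, 509--552.

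Einmahl, U. (1987). Strong invariance principles for partial sums of independent random vectors. \emph{Ann. Probab.} 15, 1419--1440.

Einmahl, U. (1989). The Darling--Erd\H{o}s theorem for sums of i.i.d.\ random variables. \emph{Probab. Theory Related Fields} 82, 241--257.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.} 360, 6677--6693.

Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 851--869.

Holmes, M., Kojadinovic, I. and Quessy, J.-F. (2013). Nonparametric tests for change-point detection \`a la Gombay and Horv\'ath. \emph{J. Multivariate Anal.} 115, 16--32.

Horv\'ath, L., Kokoszka, P. and Steinebach, J. (2000). Approximations for weighted bootstrap processes with an application. \emph{Statist. Probab. Lett.} 48, 59--70.

Howard, S. R. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. \emph{Bernoulli} 28, 1704--1728.

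Hultberg, B., Zachariah, D. and Ribeiro, A. H. (2026). Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Major, P. (1976). Approximation of partial sums of i.i.d.\ r.v.s when the summands have only two moments. \emph{Z. Wahrsch. Verw. Gebiete} 35, 221--229.

Major, P. (1979). An improvement of Strassen's invariance principle. \emph{Ann. Probab.} 7, 55--61.

Mason, D. M. and Newton, M. A. (1992). A rank statistics approach to the consistency of a general bootstrap. \emph{Ann. Statist.} 20, 1611--1624.

Nagler, T., Brock, T. and Palm, N. (2026). Online bootstrap inference for the trend of nonstationary time series. arXiv:2602.23911.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.

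Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21, 2053--2086.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1410--1429.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52, 2613--2640.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.

}
\end{document}
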